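\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\alg}{\texttt{WaterfallUCB1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Waterfall Bandits: Bounding Regret by Counting Near Misses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a \emph{waterfall}, a publisher quotes prices to ad networks one after another until one of them buys. Kveton, Mahdian, Muthukrishnan, Wen, and Xian showed that their algorithm \alg{} learns the order and the prices with scaled regret $O(M K \sqrt{n \log n})$, for $K$ ad networks, $M$ prices, and $n$ steps. We give a simpler proof of their theorem. We decide each offer by a uniform random number and charge the regret to \emph{near misses}, rejected offers that the optimistic model of the algorithm would have accepted. These can be counted without following the trajectory of the algorithm. The proof needs no induction, no manipulation of the revenue formula, and no observation probabilities. It also halves the leading constant.
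\end{abstract}

\section{Introduction}
\label{sec:introduction}

A publisher who sells an ad slot through a waterfall decides in which order to call the ad networks and what price to quote to each. When demand is unknown, both decisions must be learned from partial feedback, because the ad networks placed after the buyer are never called.

Kveton et al.\ \cite{kveton19} proposed the algorithm \alg{} for this problem and bounded its regret. Their proof has three parts:
\begin{itemize}
\item An induction on the number of ad networks shows that the revenue of a sorted waterfall is monotone in the acceptance probabilities.
\item A computation with the revenue formula bounds the regret of a step by a sum of estimation errors, each weighted by the probability of being observed.
\item Two-sided confidence intervals bound these errors, which are then summed along the random sequence of observations.
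\end{itemize}

In this paper, we prove the same theorem, for the same algorithm and under the same assumptions, with less work.
\begin{itemize}
\item We run the true and the optimistic waterfalls on the same random numbers. This one coupling replaces the first two parts. It shows that the regret of an optimistic step is at most the probability of a near miss.
\item We count near misses in a table of random numbers that is drawn in advance. Since empirical means are unbiased, each entry contributes its confidence radius and a negligible remainder. No bound on overestimation is needed, which saves a factor of two.
\end{itemize}
The only result that we quote is Hoeffding's inequality.

\section{Selling Through a Waterfall}
\label{sec:waterfall}

Sections \ref{sec:waterfall} to \ref{sec:algorithm} recall the setting of \cite{kveton19}. There are $K$ ad networks, indexed by $[K] = \{1, \dots, K\}$, and a set $Q \subset [0, 1]$ of $M$ prices. An \emph{item} is a pair $e = (a, p)$ in $E = [K] \times Q$. To \emph{offer} this item is to quote price $p$ to ad network $a$, which accepts if its random valuation is at least $p$. We write $\bar{w}(e)$ for the probability that it does.

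An \emph{action} is a list of items $A = ((a_1, p_1), \dots, (a_K, p_K))$ in which every ad network appears once. The publisher offers the items in this order and stops at the first acceptance. Her revenue is the accepted price, or zero if there is none. For $u: E \to [0, 1]$, let $f(A, u) \in [0, 1]$ be the expected revenue of $A$ when each item $e$ is accepted independently with probability $u(e)$. Let $A^\ast$ be an action that maximizes $f(A, \bar{w})$.

Offline optimization is left to an \emph{oracle} $L$, which maps $u$ to an action. For $\gamma \in (0, 1]$, the oracle is a \emph{$\gamma$-approximation} if
\begin{align}
  f(L(u), u) \geq \gamma f(A, u) \quad \text{for all $u$ and all actions $A$.}
  \label{eq:oracle}
\end{align}

\section{Waterfall Bandit}
\label{sec:bandit}

The publisher does not know $\bar{w}$. In each step $t \in [n]$, she takes an action $A_t$ and sees the responses to the offers that are actually made. Valuations are independent across ad networks and steps, and their distributions do not change. The \emph{scaled $n$-step regret} is
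\begin{align*}
  R^\gamma(n) = \sum_{t = 1}^n \E[R^\gamma_t]\,, \quad \text{where} \quad
  R^\gamma_t = \gamma f(A^\ast, \bar{w}) - f(A_t, \bar{w})\,.
\end{align*}

\section{\alg{} Algorithm}
\label{sec:algorithm}

The algorithm first offers every item once. As in \cite{kveton19}, this initialization is not charged to the regret. Let $\hat{w}_s(e)$ be the acceptance rate of the first $s$ offers of $e$. Let $T_{t - 1}(e)$ be the number of offers of $e$ before step $t$, including the initial one, so that $T_{t - 1}(e) \in [t]$. In step $t$, the algorithm takes $A_t = L(U_t)$, where
\begin{align*}
  U_t(e) = \min \left\{\hat{w}_{T_{t - 1}(e)}(e) + c_{t - 1, T_{t - 1}(e)}, \, 1\right\}\,, \quad
  c_{m, s} = \sqrt{\frac{1.5 \log m}{s}}\,.
\end{align*}
This formula is undefined at $t = 1$, so we allow $A_1$ to be any action.

\section{Analysis}
\label{sec:analysis}

The second line of the following bound is Theorem 1 of \cite{kveton19}.

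\begin{theorem}
\label{thm:main}
For any $\gamma$-approximation oracle and any $n \geq 1$, \alg{} satisfies
\begin{align*}
  R^\gamma(n)
  & \leq 2 M K \sqrt{1.5 \, n \log n} + \gamma (M K + 2) \\
  & \leq 4 M K \sqrt{1.5 \, n \log n} + \gamma \frac{\pi^2}{3} M K\,.
\end{align*}
\end{theorem}

\begin{proof}[Proof outline]
Appendix~\ref{sec:proof} contains the complete proof. We decide each offer of $e$ by a fresh uniform number $x \in [0, 1]$, and accept it when $x \leq \bar{w}(e)$. An offer made in step $t$ is a \emph{near miss} if $\bar{w}(e) < x \leq U_t(e)$. Step $t$ is \emph{optimistic} if $U_t(e) \geq \bar{w}(e)$ for all $e \in E$. Let $\mathcal{N}_t$ be the event that step $t$ contains a near miss, and let $\Prob_t$ denote probability given the numbers used before step $t$.

\begin{lemma}
\label{lem:step}
If step $t$ is optimistic, then $R^\gamma_t \leq \Prob_t(\mathcal{N}_t)$.
\end{lemma}

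Two counts finish the proof. Offer number $s + 1$ of any item is a near miss with probability at most $c_{n, s} + n^{-3}$, which sums to the leading term. After the first two steps, the expected number of steps that are not optimistic is at most $M K$, which gives the other term.
\end{proof}

The theorem assumes nothing about the oracle beyond \eqref{eq:oracle}. In particular, its output need not be sorted by price. The order of the bound is the same as in \cite{kveton19}, and we do not claim that it is tight in $M$ or $K$.

\section{Related Work}
\label{sec:related work}

The closest work is that of Kveton et al.\ \cite{kveton19}, whose proof is the simplest earlier one that we know. The model, the algorithm, and the theorem are theirs, as is the observation that prices should be sorted. We keep their use of optimism with an approximation oracle, their union bound, and their estimate of $\sum_s 1 / \sqrt{s}$. That analysis builds on UCB1 \cite{auer02} and cascading bandits \cite{kveton15}.

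The waterfall bandit is also a combinatorial bandit with probabilistically triggered arms. Wang and Chen \cite{wang17} analyze such problems under a monotonicity condition and a smoothness condition weighted by triggering probabilities. For $M K$ items, the leading term of their bound is $O(K \sqrt{M n \log n})$, which is better in $M$. Their proof groups actions by triggering probability and uses an amortization argument, and Liu et al.\ \cite{liu23} simplify it by removing the groups. To apply either analysis to a waterfall, one must still verify the two conditions, which correspond to the two lemmas of \cite{kveton19}.

Agarwal et al.\ \cite{agarwal23} give a different optimistic algorithm for monotone stochastic problems, including sequential posted pricing. They prove a stability bound by analyzing the decision tree of a policy, and then charge an item whenever it is probed. Our count is similar in spirit to that charging, but needs no stability bound weighted by probing probabilities. This framework is developed further in \cite{hu26,zhuo26}. Singla and Wang \cite{singla24} study sequential posted pricing with continuous prices, also with other algorithms.

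Our tools are classical. Drawing the outcomes of each arm in advance is the stack-of-rewards model \cite[Section 4.6]{lattimore20}, which is implicit in the use of Hoeffding's inequality in \cite{kveton19}. Comparing Bernoulli variables through a common uniform number, and bounding a difference of expectations by a probability of disagreement, are standard coupling arguments \cite{lindvall92}. Our contribution is to put the coupling variables themselves in the stacks, so that the regret is bounded by counting entries.

\section{Conclusions}
\label{sec:conclusions}

We derived the regret bound of \alg{}, with half of the original leading constant, from one coupling and one lower-tail estimate. The argument uses little about the waterfall: revenues lie in $[0, 1]$, a run is determined by the responses that it receives, and extra acceptances cannot hurt a sorted list. It may therefore be useful in other problems with sequential binary feedback.

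\appendix

\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Give each item $e$ a stack $x_{e, 1}, \dots, x_{e, n + 1}$, with all entries independent and uniform on $[0, 1]$. The $s$-th offer of $e$ reads $x_{e, s}$ and is accepted when $x_{e, s} \leq \bar{w}(e)$. The entries read so far determine which one is read next, so given them, the unread entries are still independent and uniform. Since an ad network gets at most one offer per step, the responses have the same law as in Section~\ref{sec:bandit}.

Now $\hat{w}_s(e) = \frac{1}{s} \sum_{j \leq s} \mathbf{1}\{x_{e, j} \leq \bar{w}(e)\}$ is defined whether or not these entries are read. Hoeffding's inequality \cite{hoeffding63} states that an average of $s$ independent $[0, 1]$-valued variables falls more than $c \geq 0$ below its mean with probability at most $\exp(-2 s c^2)$. Thus, for all $e \in E$ and $m, s \in [n]$,
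\begin{align}
  \Prob\big(\hat{w}_s(e) + c_{m, s} < \bar{w}(e)\big) \leq m^{-3}\,.
  \label{eq:hoeffding}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on the entries read before step $t$. This fixes $U_t$ and $A_t$. Let $x_e$ be the first unread entry of stack $e$. The \emph{$u$-run} of an action $A$ sells at the first item $e$ of $A$ with $x_e \leq u(e)$, if there is one. Its expected revenue is $f(A, u)$. Step $t$ itself is the $\bar{w}$-run of $A_t$.

Let $A'$ be $A^\ast$ sorted by decreasing price. If the $\bar{w}$-run of $A^\ast$ sells at $e$, then $x_e \leq \bar{w}(e) \leq U_t(e)$. So the $U_t$-run of $A'$ sells at $e$ or earlier, and earns at least as much. Together with \eqref{eq:oracle}, this gives
\begin{align*}
  \gamma f(A^\ast, \bar{w}) \leq \gamma f(A', U_t) \leq f(A_t, U_t)\,.
\end{align*}
If step $t$ has no near miss, then each of its offers gets the same response under $U_t$ as under $\bar{w}$, and the two runs of $A_t$ coincide. Revenues lie in $[0, 1]$, so
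\[
  f(A_t, U_t) \leq f(A_t, \bar{w}) + \Prob_t(\mathcal{N}_t)\,. \qedhere
\]
\end{proof}

Every step has $R^\gamma_t \leq \gamma$. This settles $n \leq 2$, and for $n \geq 3$, Lemma~\ref{lem:step} yields
\begin{align}
  R^\gamma(n) \leq 2 \gamma + \sum_{t = 3}^n \Prob(\mathcal{N}_t) +
  \gamma \sum_{t = 3}^n \Prob(\text{step $t$ is not optimistic})\,.
  \label{eq:split}
\end{align}

\noindent \textbf{Near misses.} A near miss of item $e$ in step $t$ reads the entry $x_{e, s + 1}$ with $s = T_{t - 1}(e) \in [n]$. Since $c_{t - 1, s} \leq c_{n, s}$, this entry satisfies
\begin{align}
  \bar{w}(e) < x_{e, s + 1} \leq \hat{w}_s(e) + c_{n, s}\,.
  \label{eq:entry}
\end{align}
No entry is read twice. So the number of near misses is at most the number of pairs $(e, s) \in E \times [n]$ that satisfy \eqref{eq:entry}, which depends on the stacks alone.

Fix any $(e, s) \in E \times [n]$ and let $Z = \hat{w}_s(e) + c_{n, s} - \bar{w}(e)$. Then $Z$ is independent of $x_{e, s + 1}$, has mean $c_{n, s}$, and is at least $-1$. By \eqref{eq:hoeffding}, the probability of \eqref{eq:entry} is therefore at most
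\begin{align*}
  \E[\max \{Z, 0\}] \leq \E[Z] + \Prob(Z < 0) \leq c_{n, s} + n^{-3}\,.
\end{align*}
Because $\sum_{s = 1}^n 1 / \sqrt{s} \leq 2 \sqrt{n} - 1$ and $n^{-2} \leq \sqrt{1.5 \log n}$, we get
\begin{align*}
  \sum_{t = 3}^n \Prob(\mathcal{N}_t) \leq
  M K \sum_{s = 1}^n \left(c_{n, s} + n^{-3}\right) \leq
  2 M K \sqrt{1.5 \, n \log n}\,.
\end{align*}

\noindent \textbf{Steps that are not optimistic.} Since $\bar{w} \leq 1$, such a step $t$ has $\hat{w}_s(e) + c_{t - 1, s} < \bar{w}(e)$ for some $(e, s) \in E \times [t]$. By \eqref{eq:hoeffding} and a union bound, the last sum in \eqref{eq:split} is at most
\begin{align*}
  M K \sum_{t = 3}^n \frac{t}{(t - 1)^3} \leq
  M K \sum_{t = 3}^\infty \frac{1}{(t - 1) (t - 2)} = M K\,.
\end{align*}

Substituting both counts into \eqref{eq:split} gives the first inequality of Theorem~\ref{thm:main}. The second holds because $M K + 2 \leq 3 M K \leq \frac{\pi^2}{3} M K$. \qed

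\end{document}
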